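\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\e}{\varepsilon}

\title[Sharp error estimates for Ad-CBO]{Average drift acts as an inverse temperature:\\ sharp error estimates for the Ad-CBO algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the consensus based optimization algorithm with average drift (Ad-CBO) of Bae, Ha, Min, Yoo and Yoon. Let $\beta$ be the inverse temperature and let $\kappa=1+\lambda_1/\lambda_0$, where $\lambda_0$ and $\lambda_1$ are the consensus and average drift rates. For a class of non-convex, non-smooth objectives, we prove that the noise-free algorithm ends with optimality gap at most $C/(\kappa\beta)$, with high probability over the initial data. Hence any accuracy is reached with a fixed swarm, a fixed temperature and a fixed time step. The order $1/(\kappa\beta)$ is exact at every non-degenerate smooth minimizer, where we compute the limiting error. Under a local Hessian bound, the estimate survives common noise up to a factor $\kappa^{o(1)}$. For Rastrigin-type functions on $\R^d$ it holds with $O(d^2\log d)$ particles, even if the minimizer is far outside their convex hull.
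\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Objective functions in engineering, learning and finance are often non-convex and accessible only through their values. Consensus based optimization (CBO) \cite{PTTM,CJLZ} treats such a function $L$ by pulling a swarm of particles toward a Gibbs-weighted average. The swarm may collapse before it has found the minimizer. To counter this, Bae, Ha, Min, Yoo and Yoon \cite{BHMYY} added a drift shared by all particles. Their Ad-CBO algorithm reads
\begin{equation}\label{alg}
x_{n+1}^i=x_n^i-\lambda_0h(x_n^i-M_n)-\lambda_1h(\bar x_n-M_n)-\sigma(x_n^i-M_n)\odot W_n,\quad i\in[N],
\end{equation}
where the $W_n\sim\mathcal N(0,hI)$ are independent of each other and of the initial data, and
\[
\bar x_n=\frac1N\sum_{i=1}^Nx_n^i,\qquad M_n=\frac{\sum_ie^{-\beta L(x_n^i)}x_n^i}{\sum_ie^{-\beta L(x_n^i)}}.
\]
For Lipschitz $L$ and Gaussian initial data, their main theorem \cite[Theorem 3.8]{BHMYY} bounds the common limit $x_\infty$ of the particles by
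\begin{equation}\label{old}
\essinf L(x_\infty)\le\essinf L(x_0^1)+E(\beta),\qquad\lim_{\beta\to\infty}E(\beta)=0.
\end{equation}
This says that good runs have positive probability, but it says nothing about a typical run. Nor does it improve with $\lambda_1$, although the experiments in \cite{BHMYY} do. In fact, its smallness hypothesis forces $\kappa\beta\le CN^{-1/2}$, where
\[
\kappa:=1+\lambda_1/\lambda_0 .
\]
We show that $\kappa\beta$ is the quantity that should be large.

Estimates like \eqref{old} originate with Ha, Jin and Kim \cite{HJK}; see \cite{HHK} for a recent version in Hilbert spaces. For CBO with independent noises, convergence in probability and in mean square is proved in \cite{FKR,BRV1,BRV2}, under a weaker local condition than ours. Those results hold at a finite time and reach small errors by taking $\beta,N\to\infty$ and $h\to0$. Choi and Koo \cite{CK} give rates in $\beta$ for noise-free CBO in one dimension. Other works change the scheme, by following the best particle \cite{BHW}, or by keeping the noise alive or resampling \cite{FHKM,FB}. Exact convergence at a fixed temperature is known for mean-field consensus based sampling in certain convex cases \cite{CHSV}. We know of no earlier estimate for \eqref{alg} that improves with the average drift.

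This paper has two groups of results. The first concerns objectives with a unique, well separated minimizer $x_\sharp$ and a radial slope condition near $x_\sharp$. Kinks are allowed, and no regularity is needed away from $x_\sharp$. For $\sigma=0$, the form of Ad-CBO simulated in \cite{BHMYY}, Theorem \ref{T:main} gives
\begin{equation}\label{new}
L(x_\infty)-\min L\le\frac C{\kappa\beta}=\frac{C\lambda_0}{(\lambda_0+\lambda_1)\beta}.
\end{equation}
The bound holds for all $\beta\ge\beta_0$, $\kappa\ge\kappa_*>1$ and $(\lambda_0+\lambda_1)h\le1$ at once, on an event whose complement is stretched-exponentially unlikely in $N$. Neither $C$ nor $\beta_0$ depends on $N$. In particular, the swarm size and the temperature need not depend on the target accuracy. Theorem \ref{T:sharp} shows that the order in \eqref{new} is optimal. Theorem \ref{T:noise} treats $\sigma>0$ for large $\kappa$. We also observe that \eqref{old} itself holds with $E\equiv0$ and without the smallness hypothesis (Proposition \ref{P:limit}).

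The second group concerns the dimension. For a class that contains all shifted and rotated Rastrigin functions, Theorem \ref{T:dim} gives \eqref{new} with $N$ and $C$ polynomial in $d$. The minimizer may lie outside the convex hull of the initial swarm, which is the situation for which the average drift was designed. Unlike the dimension reduction in \cite{BRV2}, this needs no separability.

Section \ref{sec:2} reduces \eqref{alg} to a recursion for the mean and lists the assumptions. Section \ref{sec:3} proves the error estimates and their sharpness. Section \ref{sec:4} treats high dimensions, and Section \ref{sec:5} records what remains open.

\medskip
\noindent{\bf Notation}: We write $[N]=\{1,\dots,N\}$, $\odot$ for the componentwise product, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The standard Gaussian measure on $\R^d$ is $\nu$, and $\mathcal W_1$ is the Wasserstein distance of order one. Constants $c,C>0$ may change from line to line. Throughout, $\lambda_0,h,\beta>0$, $\lambda_1\ge0$ and
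\[
a:=\lambda_0h,\qquad q:=1-a,\qquad\gamma:=(\lambda_0+\lambda_1)h=\kappa a .
\]

\section{Preliminaries}\label{sec:2}

The initial particles are i.i.d.\ with law $\mathcal N(m,\operatorname{diag}(s_1^2,\dots,s_d^2))$, where $s_l>0$. The case $m=0$ is that of \cite{BHMYY}. Set
\[
z^i:=x_0^i-\bar x_0,\qquad\mu_N:=\frac1N\sum_i\delta_{z^i},\qquad\Sigma_N:=\frac1N\sum_iz^i\otimes z^i,
\]
and let $\Xi_n:=\sigma\operatorname{diag}(W_n)$ and $D_n:=\prod_{k<n}(qI-\Xi_k)$. Averaging \eqref{alg} over $i$ and subtracting gives, as in \cite[Lemma 3.2]{BHMYY},
\begin{equation}\label{red}
x_n^i=\bar x_n+D_nz^i,\qquad\bar x_{n+1}=\bar x_n+(\gamma I+\Xi_n)(M_n-\bar x_n).
\end{equation}
Thus the swarm shrinks at rate $a$, while its center moves at rate $\gamma=\kappa a$.

This suggests the role of $\kappa\beta$. For a small swarm of radius $r$, one has $M_n-\bar x_n\approx-\beta r^2\Sigma_N\nabla L(\bar x_n)$. While $r$ halves, the center therefore follows a gradient flow for a time of order $\kappa\beta r^2$. The ingredients of this picture are not new. CBO is related to gradient descent in \cite{RKGF}. Descent on a Gaussian smoothing of decreasing width underlies graduated optimization \cite{HLS,IWIT} and its exponentially weighted versions \cite{X,YPSQ}. Slowing the collapse of an ensemble without changing its mean dynamics is used in ensemble Kalman inversion; see \cite{HW}. The difficulty specific to \eqref{red} is that the sample $(z^i)$ is drawn only once. Its sampling errors never average out, so they must be controlled at all positions and scales simultaneously.

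We first deal with the essential infimum. The convergence part of the next statement is the usual product argument \cite{HJK,BHMYY}.

\begin{proposition}\label{P:limit}
Let $L:\R^d\to\R$ be Borel, and suppose that $\E\log|q-\sigma\sqrt h\,Z|<0$ for $Z\sim\mathcal N(0,1)$. Then all particles converge almost surely to a common limit $x_\infty$. If $L$ is continuous, then $\essinf L(x_\infty)=\inf L$ for all $N$, $\beta$ and $\lambda_1$.
\end{proposition}

\begin{proof}
By the strong law of large numbers, $\|D_n\|$ decays exponentially and $\|\Xi_n\|=o(n)$ almost surely. Hence $S_n:=\sum_{k\ge n}\|\gamma I+\Xi_k\|\,\|D_k\|$ is finite. Since $|M_n-\bar x_n|\le\|D_n\|\max_i|z^i|$, the common limit exists by \eqref{red}, and
\begin{equation}\label{tail}
|x_\infty-\bar x_n|\le S_n\max_i|z^i|.
\end{equation}
Choose $s$ with $\PP(S_0\le s)>0$, and let $y\in\R^d$ and $\e>0$. By independence, with positive probability we have $S_0\le s$ and $|x_0^i-y|\le\e/(1+2s)$ for all $i$. On this event $|x_\infty-y|\le\e$. Continuity of $L$ finishes the proof.
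\end{proof}

The assumptions behind \eqref{old} give $\E|q-\sigma\sqrt hZ|<1$ \cite[Lemma 3.3]{BHMYY}. By Jensen's inequality, Proposition \ref{P:limit} therefore contains \eqref{old}.

For typical runs we use the following conditions on a Borel function $L:\R^d\to\R$. Here $L_\sharp=L(x_\sharp)$, and $p\ge1$, $A\ge1$, $\rho>0$ are constants.
\begin{itemize}
\item[(A1)] $\inf\{L(x):|x-x_\sharp|\ge\e\}>L_\sharp$ for every $\e>0$.
\item[(A2)] $L$ is Lipschitz on $\{|x-x_\sharp|<\rho\}$, and almost everywhere on this ball
\[
(x-x_\sharp)\cdot\nabla L(x)\ge A^{-1}|x-x_\sharp|^p,\qquad|\nabla L(x)|\le A|x-x_\sharp|^{p-1}.
\]
\item[(A3)] $L$ is $C^2$ on $\{0<|x-x_\sharp|<\rho\}$, with $\|\nabla^2L(x)\|\le A|x-x_\sharp|^{p-2}$.
\end{itemize}
Condition (A3) is used only for the result with noise. Both (A2) and (A3) hold at a non-degenerate $C^2$ minimum ($p=2$) and for the Ackley function ($p=1$). Condition (A2) also holds if, near $x_\sharp$, the function $L-L_\sharp$ is convex and comparable to $|x-x_\sharp|^p$. An example is the $\ell^1$ norm.

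The scheme commutes with translations and diagonal scalings, and these preserve (A1)--(A3) up to the constants. Unless stated otherwise, we therefore assume in lemmas and proofs that
\[
x_\sharp=0,\qquad L_\sharp=0,\qquad x_0^i=m+g^i\quad\text{with }g^i\sim\nu .
\]
Integrating (A2) along rays and using (A1), we find $c_L>0$ such that
\begin{equation}\label{growth}
L(x)\ge c_L\min\{|x|,1\}^p\quad(x\in\R^d),\qquad L(x)\le A|x|^p\quad(|x|<\rho).
\end{equation}

\begin{lemma}\label{L:init}
There is $C_0=C_0(d,p)$ such that, for every $\delta>0$, the event
\[
\Omega_N(\delta):=\Big\{|\bar x_0-m|\le1,\quad\mathcal W_1(\mu_N,\nu)\le\delta,\quad\int(1+|z|)^{p+2}d\mu_N\le C_0\Big\}
\]
has probability at least $1-C\exp(-cN^{2/(p+2)})$, with $c,C$ depending only on $d,p,\delta$.
\end{lemma}

\begin{proof}
Centering is an orthogonal projection of $\R^{dN}$. Hence $|\bar x_0-m|$, $\mathcal W_1(\mu_N,\nu)$ and $(\int(1+|z|)^{p+2}d\mu_N)^{1/(p+2)}$ are $N^{-1/(p+2)}$-Lipschitz functions of $(g^1,\dots,g^N)$. The means of the first two tend to zero (see \cite{FG} for the second), and the mean of the third is bounded. Now use Gaussian concentration: a $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$.
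\end{proof}

\section{Error estimates for the discrete Ad-CBO}\label{sec:3}

\subsection{The noise-free algorithm}
For a probability measure $\mu$, a function $f\ge0$ and $u\in\R^d$, put
\[
T_\mu(f,u):=\frac{\int(u+z)e^{-f(u+z)}d\mu(z)}{\int e^{-f(u+z)}d\mu(z)}.
\]
The weighted average of the points $x+rz^i$ is
\[
M(x,r):=r\,T_{\mu_N}\big(\beta L(r\,\cdot),x/r\big),
\]
so that $M_n=M(\bar x_n,q^n)$ when $\sigma=0$. We first show that the Gaussian version of this map sends large balls strictly into themselves, at every temperature.

\begin{lemma}\label{L:gauss}
Let $c_0:=2^{-p-1}/A$. There is $K_0=K_0(d,p,A)\ge4$ with the following property. Let $b>0$, and let $f$ be locally Lipschitz on $\R^d$ with $f(0)=0$ and
\begin{equation}\label{class}
y\cdot\nabla f(y)\ge A^{-1}b|y|^p,\qquad|\nabla f(y)|\le Ab|y|^{p-1}\quad\text{a.e.}
\end{equation}
Then $|T_\nu(f,u)|\le\max\{K/2,\,K-c_0b\}$ whenever $K\ge K_0$ and $|u|\le K$.
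\end{lemma}

\begin{proof}
Note that $0\le f(y)\le Ab|y|^p$. Let $Y$ have density proportional to $\exp(-f(y)-|y-u|^2/2)$. Set $T=\E Y=T_\nu(f,u)$ and $V=\E|Y-T|^2$. Integration by parts gives
\[
d=\E\big[Y\cdot(\nabla f(Y)+Y-u)\big]=\E[Y\cdot\nabla f(Y)]+V+T\cdot(T-u).
\]
By \eqref{class} and Jensen's inequality,
\begin{equation}\label{stein}
T\cdot(T-u)\le d-V-A^{-1}b|T|^p.
\end{equation}

Put $t=bK^{p-1}$. We claim that $d-V\le C't$, with $C'=C'(d,p,A)$ independent of $K\ge1$. This is trivial for $t\ge1$, so let $t<1$ and $\Delta(z)=f(u+z)-f(u)$. Then
\[
|\Delta(z)|\le At(1+|z|)^p,\qquad\Delta(z)\ge-2^{p-1}At|z|.
\]
The second bound follows from the gradient bound if $|z|\le K$, and from $\Delta\ge-f(u)\ge-AtK$ if $|z|>K$. Therefore
\[
|e^{-\Delta(z)}-1|\le At(1+|z|)^p\exp(2^{p-1}A|z|).
\]
So the $\nu$-integrals of $e^{-\Delta}$, $ze^{-\Delta}$ and $|z|^2e^{-\Delta}$ equal $1+O(t)$, $O(t)$ and $d+O(t)$. The first is also at least $\exp(-\int\Delta\,d\nu)\ge c$. Thus $V=d+O(t)$, as claimed.

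Take $K_0=\max\{4,C'/c_0\}$ and suppose $|T|>K/2$. Then \eqref{stein} yields
\[
|T|(|T|-K)\le C'bK^{p-1}-2c_0bK^p\le-c_0bK^p .
\]
Hence $|T|<K$ and $K-|T|\ge c_0bK^{p-1}\ge c_0b$.
\end{proof}

To apply the lemma, we modify $L$ away from the origin. Let $\psi$ be a smooth, radial, radially nonincreasing cutoff, equal to $1$ for $|x|\le\rho/2$ and to $0$ for $|x|\ge3\rho/4$. Put
\[
\widetilde L:=\psi L+(1-\psi)A|x|^p.
\]
By \eqref{growth}, $(x\cdot\nabla\psi)(L-A|x|^p)\ge0$. So $\widetilde L$ satisfies the two inequalities of (A2) on all of $\R^d$ with a larger constant, which we again call $A$. From now on, $c_0$ and $K_0$ refer to this constant.

The gain in Lemma \ref{L:gauss} is only of order $b$, and $b$ will tend to zero. The next lemma shows that the sampling error is of order $b$ as well, with a small coefficient. The reason is that $\mu_N$ is exactly centered.

\begin{lemma}\label{L:emp}
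Assume {\rm(A1)} and {\rm(A2)}, and let $K_1\ge K_0$. There are $b_*\ge1$, $\delta>0$ and $\beta_0\ge1$, independent of $N$, such that the following holds on $\Omega_N(\delta)$. If $\beta\ge\beta_0$, $0<r\le1$, $K\in[K_0,K_1]$ and $|x|\le Kr$, then with $b:=\beta r^p$,
\[
\frac{|M(x,r)|}r\le\begin{cases}2,&b\ge b_*,\\ K-c_0b/(2b_*),&b<b_*.\end{cases}
\]
\end{lemma}

\begin{proof}
Let $f=\beta L(r\,\cdot)$ and $u=x/r$. Constants in this proof may depend on $L$ and $K_1$.

\smallskip
\noindent$\bullet$ Case A ($b\ge b_*$): Choose $\e_1\in(0,\rho)$ with $A\e_1^p\le c_L/2$. By \eqref{growth}, $f(y)\ge c_Lb$ for $|y|\ge1$, and $f(y)\le c_Lb/2$ for $|y|\le\e_1$. Testing $\mathcal W_1$ with $(\e_1-|u+z|)_+$ shows that $\mu_N(|u+z|\le\e_1)\ge c$ for all sufficiently small $\delta$, with $c$ independent of $\delta$ and $u$. Consequently,
\[
|T_{\mu_N}(f,u)|\le1+c^{-1}(K_1+C_0)e^{-c_Lb/2}.
\]
We fix $b_*\ge1$ so that the right-hand side is at most $2$ for $b\ge b_*$.

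\smallskip
\noindent$\bullet$ Case B ($b<b_*$): Now $r^p\le b_*/\beta_0$, so $K_1r\le\rho/4$ if $\beta_0$ is large. The function $\tilde f=\beta\widetilde L(r\,\cdot)$ satisfies \eqref{class}, and $\tilde f(u+z)=f(u+z)$ for $|z|\le\rho/(4r)$. Set
\[
\Phi(z)=(1,z)\in\R^{1+d},\qquad\Psi(z)=b^{-1}\big(e^{-\tilde f(u+z)}-1\big)\Phi(z).
\]
Since $\int\Phi\,d\mu_N=\int\Phi\,d\nu$, we have
\begin{multline}\label{split}
\int\Phi e^{-f(u+z)}d\mu_N-\int\Phi e^{-\tilde f(u+z)}d\nu\\
=\int\Phi\big(e^{-f(u+z)}-e^{-\tilde f(u+z)}\big)d\mu_N+b\int\Psi\,d(\mu_N-\nu).
\end{multline}
The first term on the right is bounded by
\[
\int_{|z|>\rho/(4r)}(1+|z|)\,d\mu_N\le Cr^p=Cb/\beta .
\]
For the second, $\tilde f\ge0$ gives $|\Psi|\le C(1+|z|)^{p+1}$ and $\|\nabla\Psi\|\le C(1+|z|)^p$. Cutting $\Psi$ off between the radii $J\ge1$ and $2J$, we get
\[
\Big|\int\Psi\,d(\mu_N-\nu)\Big|\le C(J^p\delta+J^{-1}).
\]
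With $J=\delta^{-1/(p+1)}$, the difference \eqref{split} is thus at most $Cb(\beta_0^{-1}+\delta^{1/(p+1)})$ in norm.

We also have $\int e^{-\tilde f(u+z)}d\nu\ge e^{-Cb_*}$ by Jensen's inequality, and $|\int ze^{-\tilde f(u+z)}d\nu|\le\sqrt d$. Taking $\delta$ small and $\beta_0$ large, we conclude that
\[
|T_{\mu_N}(f,u)-T_\nu(\tilde f,u)|\le c_0b/(2b_*).
\]
Lemma \ref{L:gauss} gives $|T_\nu(\tilde f,u)|\le K-c_0b/b_*$, and the assertion follows.
\end{proof}

We can now prove the main estimate. Step A below is modeled on Goffin's induction for subgradient steps of geometrically decreasing length \cite{G}.

\begin{theorem}[Error estimate]\label{T:main}
Assume {\rm(A1)}, {\rm(A2)} and $\sigma=0$, and fix $\kappa_*>1$. There are constants $c,C,\beta_0>0$, depending only on $L$, $\kappa_*$ and the initial law, and events $\Omega_N$ determined by the initial data, with
\[
\PP(\Omega_N)\ge1-C\exp\big(-cN^{2/(p+2)}\big),
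\]
such that the following holds on $\Omega_N$. For all parameters satisfying
\[
\beta\ge\beta_0,\qquad\kappa\ge\kappa_*,\qquad(\lambda_0+\lambda_1)h\le1,
\]
and for all $n\ge0$,
\[
|\bar x_n-x_\sharp|\le C\max\big\{(1-\lambda_0h)^n,(\kappa\beta)^{-1/p}\big\},\qquad L(x_\infty)-L_\sharp\le\frac C{\kappa\beta}.
\]
\end{theorem}

\begin{proof}
Let $K=\max\{K_0,\,|m|+1,\,2\kappa_*/(\kappa_*-1)\}$. Take $b_*,\delta,\beta_0$ from Lemma \ref{L:emp} with $K_1=K$, and set
\[
C_1=\frac{2Kb_*}{c_0},\qquad\e=\Big(\frac{C_1}{\kappa\beta}\Big)^{1/p}.
\]
Enlarge $\beta_0$ so that $\e<1$ and $(2K+2C_0)\e<\rho/2$. We work on $\Omega_N=\Omega_N(\delta)$. In Step C we decrease $\delta$ and enlarge $\beta_0$ once more, which changes no other constant. Recall that $0<q<1$ and $\bar x_{n+1}=(1-\gamma)\bar x_n+\gamma M_n$ with $0<\gamma\le1$.

\smallskip
\noindent$\bullet$ Step A (the center keeps pace with the collapse): We have $|\bar x_0|\le K$. Suppose that $|\bar x_n|\le Kq^n$ and $q^n\ge\e$. Then $b=\beta q^{np}$ satisfies $c_0b/(2b_*)\ge K/\kappa$. Also $2\le K(1-1/\kappa)$. So both cases of Lemma \ref{L:emp} give $|M_n|\le K(1-1/\kappa)q^n$, whence
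\[
|\bar x_{n+1}|\le K(1-\gamma/\kappa)q^n=Kq^{n+1}.
\]
Thus $|\bar x_n|\le Kq^n$ for $n\le n_1:=\min\{n:q^n<\e\}$.

\smallskip
\noindent$\bullet$ Step B (speed of a small swarm): We claim that
\begin{equation}\label{speed}
|M(x,r)-x|\le C_2\beta\e^{p-1}r^2\qquad\text{if }|x|\le2K\e,\ 0<r\le\e .
\end{equation}
Indeed, for every $z$,
\[
\big|e^{-\beta L(x+rz)}-e^{-\beta L(x)}\big|\le C\beta\e^{p-1}r(1+|z|)^p.
\]
If $r|z|\le\rho/2$, this follows from (A2). Otherwise the left-hand side is at most $1\le\beta(2r|z|/\rho)^p$. As $\mu_N$ is centered, we obtain $|\int ze^{-\beta L(x+rz)}d\mu_N|\le C\beta\e^{p-1}r$. At least half of the $z^i$ satisfy $|z^i|\le2C_0$, and for these $\beta L(x+rz^i)\le C\beta\e^p\le CC_1$. So $\int e^{-\beta L(x+rz)}d\mu_N\ge c$, and \eqref{speed} follows.

\smallskip
\noindent$\bullet$ Step C (the center stays close): Choose $J\ge1$ with $C_1C_2\le KJ^2$. Adjust $\delta$ and $\beta_0$ so that Lemma \ref{L:emp} also applies with $K_1=JK$. Let $n_2:=\min\{n:q^n<\e/J\}$. For $n_1\le n<n_2$ we have $K\e/q^n\in[K,JK]$, so the lemma shows that $|\bar x_n|\le K\e$ implies $|M_n|\le K\e$. By convexity, $|\bar x_n|\le K\e$ for $n_1\le n\le n_2$.

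After time $n_2$, and as long as $|\bar x_n|\le2K\e$, estimate \eqref{speed} bounds the total displacement by
\[
\gamma C_2\beta\e^{p-1}\sum_{n\ge n_2}q^{2n}\le C_2\kappa\beta\e^{p+1}J^{-2}=C_1C_2J^{-2}\e\le K\e .
\]
By induction, $|\bar x_n|\le2K\e$ for all $n\ge n_1$. This proves the first estimate, and \eqref{growth} gives $L(x_\infty)\le A(2K)^pC_1/(\kappa\beta)$. The probability bound is Lemma \ref{L:init}.
\end{proof}

The next theorem identifies the error to leading order. It is governed by the third moment of the initial sample.

\begin{theorem}[Sharpness]\label{T:sharp}
Assume {\rm(A1)} and $\sigma=0$. Suppose that $L$ is $C^2$ near $x_\sharp$ and that $H=\nabla^2L(x_\sharp)$ is positive definite. Take $\Omega_N$ and $\beta_0$ from Theorem \ref{T:main} with $p=\kappa_*=2$, fix $N\ge\max\{d+1,3\}$, and put
\[
\zeta:=\frac1N\sum_i(z^i\cdot Hz^i)\,z^i.
\]
Almost surely on $\Omega_N$, along every sequence of parameters with $\gamma\le1$, $\beta\ge\beta_0$ and $\kappa\to\infty$,
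\[
\sqrt{\kappa\beta}\,(x_\infty-x_\sharp)\longrightarrow-\sqrt{\pi/8}\,(\Sigma_NH)^{-3/2}\zeta\ne0 .
\]
In particular, $\kappa\beta\,(L(x_\infty)-L_\sharp)$ has a positive limit.
\end{theorem}

\begin{proof}
We translate so that $x_\sharp=0$, but do not rescale. Almost surely $\Sigma_N$ is positive definite, so $P:=\Sigma_NH$ is diagonalizable with positive eigenvalues. The vector $\zeta$ is a polynomial in the initial data. It does not vanish for $(z^i)=(2v,-v,-v,0,\dots,0)$ with $v\ne0$, so $\zeta\neq0$ almost surely.

Set $\e=(\kappa\beta)^{-1/2}$, $y_n=\bar x_n/\e$ and $s_n=q^n/\e$. Theorem \ref{T:main} gives $|y_n|\le C\max\{s_n,1\}$. Fix $S\ge1$, and let $k$ be the first index with $s_k\le S$. Since $a\le1/\kappa\to0$, we have $s_k\to S$. All error terms below are uniform in $n\ge k$.

From $\nabla L(x)=Hx+o(|x|)$ we get
\[
\beta\big(L(x_n^i)-L(\bar x_n)\big)=\frac1\kappa\Big(s_nz^i\cdot Hy_n+\frac{s_n^2}2z^i\cdot Hz^i+o(1)s_n\Big).
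\]
Expanding the weights and using $\sum_iz^i=0$, we find
\[
M_n-\bar x_n=-\frac{\e s_n}\kappa\Big(s_nPy_n+\frac{s_n^2}2\zeta+o(1)\Big).
\]
As $\gamma s_n/\kappa=s_n-s_{n+1}$, this means
\[
y_{n+1}-y_n=(s_{n+1}-s_n)\Big(s_nPy_n+\frac{s_n^2}2\zeta+o(1)\Big).
\]
The mesh $s_n-s_{n+1}\le aS$ tends to zero, so
\[
e^{-s_{n+1}^2P/2}y_{n+1}-e^{-s_n^2P/2}y_n=(s_{n+1}-s_n)\Big(\frac{s_n^2}2e^{-s_n^2P/2}\zeta+o(1)\Big).
\]
Summing over $n\ge k$ yields
\[
\frac{x_\infty}\e=e^{-s_k^2P/2}y_k-\frac12\int_0^Ss^2e^{-s^2P/2}\zeta\,ds+o(1).
\]
The first term is $O(Se^{-cS^2})$. Let $\kappa\to\infty$ and then $S\to\infty$, and use $\int_0^\infty s^2e^{-s^2P/2}ds=\sqrt{\pi/2}\,P^{-3/2}$.
\end{proof}

\begin{remark}
(1) Choose $N$ once, according to the desired success probability. Theorem \ref{T:main} then offers two ways to reach a gap $\e$. One may keep $\beta=\beta_0$ and take $\kappa$ of order $1/\e$. Or one may keep $\lambda_0,\lambda_1,h$ and take $\beta$ of order $1/\e$, in which case $O(\log(1/\e))$ iterations suffice. The values $h=0.1$, $\lambda_0=1$, $\lambda_1=1,\dots,5$ used in \cite{BHMYY} satisfy $\kappa\ge2$ and $\gamma\le1$.

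(2) Refining the time step is no substitute for the drift. Let $\sigma=0$, let $\nabla L$ be $\ell$-Lipschitz, and put $Z=\max_i|z^i|$. The Jacobian of $x\mapsto M(x,r)-x$ is $-\beta$ times the weighted covariance of $rz^i$ and $\nabla L(x+rz^i)$, so its norm is at most $\beta\ell Z^2r^2$. If $\gamma\beta\ell Z^2\le1/2$, the map $\bar x_0\mapsto x_\infty$ therefore multiplies distances by at least $\exp(-2\kappa\beta\ell Z^2)$. Moreover, $\bar x_0$ has a bounded density and is independent of $(z^i)$. So for fixed $N$ and $\beta$, and $\lambda_1=0$, the limit $x_\infty$ does not tend to $x_\sharp$ in probability as $\lambda_0h\to0$.
\end{remark}

\subsection{The algorithm with noise}
If $\sigma>0$, the entries of $D_n$ drift apart and the swarm becomes arbitrarily flat. Comparison with a fixed Gaussian is then impossible. We replace it by a descent estimate that depends polynomially on the aspect ratio $Q$ of the swarm. Write $\varphi:=L^{1/p}$.

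\begin{lemma}\label{L:step}
Assume {\rm(A1)--(A3)}. There are $\rho_0>0$ and $C_3\ge1$, depending only on $L$, with the following property. Let $r>0$, $Q\ge1$ and
\[
\sum_iy^i=0,\qquad\max_i|y^i|\le r,\qquad\frac1N\sum_iy^i\otimes y^i\succeq\frac{r^2}{Q^2}I .
\]
Let $v=\sum_iw_iy^i$, where the weights $w_i\propto e^{-\beta L(x+y^i)}$ sum to one. Suppose that $0<\gamma\le1$, $\|\Xi\|\le\gamma/(C_3Q^2)$ and $\max\{\varphi(x),C_3Q^2r\}\le B\le\rho_0$. Then
\[
\varphi\big(x+(\gamma I+\Xi)v\big)\le B-\frac{\gamma r}{C_3Q^2}\min\{1,\beta r^p\}.
\]
The same holds for any larger $C_3$.
\end{lemma}

\begin{proof}
Choose $\rho_0\le\rho/8$ so that $\varphi(x)\le\rho_0$ implies $|x|\le\rho/2$. On $\{0<|x|<\rho\}$ we have
\[
c|x|\le\varphi\le C|x|,\qquad c\le|\nabla\varphi|\le C,\qquad\|\nabla^2\varphi\|\le C/|x|.
\]
The point $x'=x+(\gamma I+\Xi)v$ is within $2r$ of $x$. If $\varphi(x)\le B/2$, then $\varphi(x')\le B/2+Cr\le B-r$ for large $C_3$, and we are done.

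Otherwise $|x|\ge cC_3Q^2r\ge4r$. Put $g=|\nabla L(x)|\ge|x|^{p-1}/A$. For large $C_3$, Taylor's formula gives
\[
\ell_i:=L(x+y^i)-L(x)=\nabla L(x)\cdot y^i+e_i,\qquad|e_i|\le\frac{Cgr^2}{|x|}\le\frac{gr}{132Q^2}.
\]
Thus the $\ell_i$ have oscillation at most $3gr$. Under uniform weights, their standard deviation is at least $gr/(2Q)$.

Let $w_i(t)\propto e^{-t\ell_i}$ and $t_*=\min\{\beta,1/(3gr)\}$. From $e^{-3grt}\le Nw_i(t)\le e^{3grt}$ and $\sum_i|w_i-1/N|\le2$, we obtain $\sum_i|w_i-1/N|\le6t_*gr$. We also have $w_i(t)\ge1/(eN)$ for $t\le t_*$, so
\[
\sum_i\Big(w_i-\frac1N\Big)\ell_i=-\int_0^\beta\operatorname{Var}_{w(t)}(\ell)\,dt\le-\frac{t_*g^2r^2}{11Q^2}.
\]
Since $v=\sum_i(w_i-1/N)y^i$, these two bounds give, with $s:=t_*gr^2$,
\[
|v|\le6s,\qquad\frac{\nabla L(x)}g\cdot v\le-\frac s{22Q^2},\qquad cr\min\{1,\beta r^p\}\le s\le\frac r3 .
\]
The vectors $\nabla\varphi(x)$ and $\nabla L(x)$ have the same direction. Hence, for large $C_3$,
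\[
\varphi(x')-\varphi(x)\le|\nabla\varphi(x)|\Big(-\frac{\gamma s}{22Q^2}+6s\|\Xi\|\Big)+\frac{C\gamma^2s^2}{|x|}\le-\frac{c\gamma s}{Q^2},
\]
with $c$ independent of $C_3$. This proves the lemma.
\end{proof}

\begin{theorem}[Error estimate with noise]\label{T:noise}
Assume {\rm(A1)--(A3)}, and let $\theta>0$ and $\eta\in(0,1)$. There is $N_0$, depending only on $L,\theta,\eta$ and the initial law, with the following property. For every $N\ge N_0$ and $\e\in(0,1)$ there is $\kappa_0$ such that, if
\[
\sigma^2\le\theta\lambda_0,\qquad\kappa\ge\kappa_0,\qquad\kappa^{-1/2}\le\gamma\le1,\qquad(\log N)^{10p+2}\le\beta\le\kappa^{1/\e},
\]
then $x_\infty$ exists almost surely and
\[
\PP\Big(L(x_\infty)-L_\sharp\le\frac{\kappa^\e}{\kappa\beta}\Big)\ge1-\eta .
\]
\end{theorem}

\begin{proof}
Below, $o(1)$ refers to $\kappa\to\infty$ with $N$ and $\e$ fixed, uniformly in the other parameters. We have $\kappa^{-3/2}\le a\le\kappa^{-1}$, and each diagonal entry $\xi$ of $\Xi_n$ has variance at most $\theta a$. Set
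\[
R=\log N,\qquad U=|m|+1,\qquad\bar n=\lceil a^{-1}(\log\kappa)^{5/4}\rceil .
\]

\noindent$\bullet$ Step A (initial data): For large $N$, the following hold with probability at least $1-\eta/4$. We have $|\bar x_0-m|\le1$, $\max_i|z^i|\le R$ and $\Sigma_N\succeq I/4$. Moreover, each point of $[-U,U]^d$ is within $N^{-1/(2d)}$ of some $z^i$. For the last property, cover $[-U-1,U+1]^d$ by $O(\sqrt N)$ cubes of diameter $N^{-1/(2d)}$. Each cube misses all the $g^i$ with probability at most $e^{-c\sqrt N}$.

\smallskip
\noindent$\bullet$ Step B (noise): For large $\kappa$,
\[
\E|q-\xi|=q+2\E(\xi-q)_+\le q+16\,\E\xi^4\le1-a/2 .
\]
So Proposition \ref{P:limit} applies, and $\E S_{\bar n}\le Ca^{-1}e^{-a\bar n/2}$. By \eqref{tail}, Markov's inequality and a union bound, outside a further event of probability $o(1)$ we have
\begin{equation}\label{noise}
|x_\infty-\bar x_{\bar n}|\le\frac1{\kappa\beta},\qquad\max_{n\le\bar n}\|\Xi_n\|\le\sqrt a\log\kappa\le\gamma\kappa^{-1/4}\log\kappa .
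\end{equation}

Let $X=\log(q-\xi\mathbf 1_{\{|\xi|\le\sqrt a\log\kappa\}})$ and $\alpha=-\E X$. On $[-\frac12,\frac12]$ the function $\log(1-t)$ is $2$-Lipschitz and lies between $-t-t^2$ and $-t$. Hence $a\le\alpha\le(2+\theta)a$ and $\operatorname{Var}X\le4\theta a$. Put
\[
\tau_n=\alpha n,\qquad\chi_n=\exp\big(\Gamma(1+\tau_n)^{2/3}\big).
\]
Apply Kolmogorov's maximal inequality on each block $2^j\le1+\tau_n<2^{j+1}$. It shows that the centered partial sums of independent copies of $X$ ever exceed $\log\chi_n$ in modulus with probability at most $8\theta\Gamma^{-2}\sum_{j\ge0}2^{-j/3}$. So for a suitable $\Gamma=\Gamma(d,\theta,\eta)$, outside a further event of probability $\eta/4$,
\begin{equation}\label{shape}
\chi_n^{-1}e^{-\tau_n}I\preceq D_n\preceq\chi_ne^{-\tau_n}I,\qquad n\le\bar n .
\end{equation}
Note that $\chi_{\bar n}\le\exp(C(\log\kappa)^{5/6})=\kappa^{o(1)}$. The rest of the proof is deterministic.

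\smallskip
\noindent$\bullet$ Step C (capture): Let $n_0$ be the first $n$ with $\tau_n>8\log R$. Then $n_0\le\bar n$ for large $\kappa$. We claim that $u_n:=D_n^{-1}\bar x_n$ lies in $[-U,U]^d$ for $n\le n_0$. This is true for $n=0$. Suppose it holds for some $n<n_0$.

For large $N$, \eqref{shape} gives $R^{-9}I\preceq D_n\preceq RI$. Since $x_n^i=D_n(u_n+z^i)$, all particles lie within $2R^2$ of the origin, and one lies within $RN^{-1/(2d)}$. By \eqref{growth} and for large $N$, the latter has value at most $c_LR^{-10p}/2$. On the other hand, $L\ge c_LR^{-10p}$ on $\{|x|\ge R^{-10}\}$. As $\beta\ge R^{10p+2}$, for large $N$ we get
\[
|M_n|\le R^{-10}+2R^2Ne^{-c_LR^2/2}\le R^{-9}/2 .
\]
Thus $|D_n^{-1}M_n|\le U/2$. Also $a+\|\Xi_n\|\le\gamma/8$ for large $\kappa$. By \eqref{red}, each coordinate of $u_{n+1}$ is bounded in modulus by
\[
\frac{|1-\gamma-\xi|\,U+|\gamma+\xi|\,U/2}{1-a-\xi}\le\frac{1-\gamma/2+3|\xi|/2}{1-\gamma/8}\,U\le U,
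\]
where $\xi$ is the corresponding entry of $\Xi_n$. This proves the claim.

\smallskip
\noindent$\bullet$ Step D (descent): By \eqref{shape}, the vectors $y^i=D_nz^i$ satisfy the hypotheses of Lemma \ref{L:step} with $r_n=R\chi_ne^{-\tau_n}$ and $Q_n=2R\chi_n^2$. The sequence $Q_n$ increases, and $Q_{\bar n}=\kappa^{o(1)}$. So \eqref{noise} gives the required bound on $\Xi_n$. Define
\[
r_*=\Big(\frac{\kappa^{\e/2}}{\kappa\beta}\Big)^{1/p},\qquad B_n=C_3Q_n^2\max\{r_n,r_*\}.
\]
For $n_0\le n\le\bar n$ we have $Q_n^2r_n\le CR^3e^{-\tau_n/2}\le C/R$, with $C$ depending only on $\Gamma$, and $Q_n^2r_*=o(1)$. Hence $B_n\le\rho_0$ if $N$ and then $\kappa$ are large. Step C gives $|\bar x_{n_0}|\le r_{n_0}$ for large $N$, so $\varphi(\bar x_{n_0})\le B_{n_0}$ if we take $C_3\ge A$.

Suppose that $\varphi(\bar x_n)\le B_n$ with $n_0\le n<\bar n$. If $r_n\le r_*$, Lemma \ref{L:step} gives $\varphi(\bar x_{n+1})\le B_n\le B_{n+1}$. If $r_n>r_*$, then $\gamma\min\{1,\beta r_n^p\}\ge a\kappa^{\e/2}$, and for large $\kappa$ the lemma gives
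\[
\varphi(\bar x_{n+1})\le B_n\Big(1-\frac{a\kappa^{\e/2}}{C_3^2Q_n^4}\Big)\le B_ne^{-\alpha}\le B_{n+1}.
\]
Finally, $r_{\bar n}\le\kappa^{o(1)}\exp(-(\log\kappa)^{5/4})\le r_*$. So $\varphi(\bar x_{\bar n})\le\kappa^{o(1)}r_*$. By \eqref{noise} and \eqref{growth}, $L(x_\infty)\le\kappa^{o(1)}r_*^p\le\kappa^\e/(\kappa\beta)$.
\end{proof}

\begin{remark}
The number $N_0$ does not depend on $\e$ or on the target accuracy. Since $\theta$ is arbitrary, the theorem includes noise levels $\sigma^2>2\lambda_0$, for which the mean-square distances between particles grow exponentially.
\end{remark}

\section{Application to Rastrigin-type functions}\label{sec:4}

Condition (A1) allows a narrow well in an otherwise flat landscape, so the swarms of Section \ref{sec:3} may have to be very large in high dimensions. We now turn to objectives with a global trend, such as the benchmark used in \cite{BHMYY}. Here we take $\beta$ \emph{small} and let $\kappa$ supply the accuracy.

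Let $L_r(x):=\int L(x+rg)\,d\nu(g)$, and let $x_\sharp$ be a global minimizer of $L$. In the spirit of \cite{HLS}, we assume the following for some $\ell,\omega>0$ and $\rho\in(0,1]$.
\begin{itemize}
\item[(B1)] $\nabla L$ is $\ell$-Lipschitz on $\R^d$.
\item[(B2)] $(x-x_\sharp)\cdot\nabla L_r(x)\ge\omega|x-x_\sharp|^2$ in each of these cases:
\begin{itemize}
\item[(a)] $\frac12\le r\le1$ and $|x-x_\sharp|\ge\rho/2$;
\item[(b)] $0<r\le1$ and $\rho/2\le|x-x_\sharp|\le\rho$;
\item[(c)] $r=0$ and $|x-x_\sharp|\le\rho$.
\end{itemize}
\end{itemize}

We use three standard facts from \cite{V}. A product of two sub-Gaussian variables is sub-exponential, with norm at most the product of their norms. For $1\le T\le N$, the average of $N$ i.i.d.\ variables of sub-exponential norm at most $K$ is within $CK\sqrt{T/N}$ of its mean, with probability at least $1-2e^{-T}$. If $d+T\le N$, then $\|N^{-1}\sum_ig^i\otimes g^i-I\|\le C\sqrt{(d+T)/N}$ with the same probability.

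\begin{theorem}\label{T:dim}
Assume {\rm(B1)}, {\rm(B2)}, $\sigma=0$ and $\gamma\le1$, and let the initial law be $\mathcal N(m,I)$. Put $Y=|m-x_\sharp|+2$ and $R^2=d+\log N$. There is $C_*=C_*(\ell,\omega,\rho)$, independent of $d$, such that if
\[
N\ge C_*dR^2\log(NY),\qquad\beta\le\frac1{C_*R^2(Y+R^2)},\qquad\kappa\beta\ge C_*\log Y,
\]
then, with probability at least $1-C_*/N$,
\[
L(x_\infty)-L_\sharp\le\frac{C_*R^4}{\kappa\beta}.
\]
\end{theorem}

\begin{proof}
Let $x_\sharp=0$, so that $|\nabla L(x)|\le\ell|x|$. Constants $C$ depend only on $\ell,\omega,\rho$. We fix a small $\e_0=\e_0(\ell,\omega,\rho)$ and then take $C_*$ large.

\smallskip
\noindent$\bullet$ Step A (one sample serves all positions and scales): Let $R_0=\sqrt d+4\sqrt{\log N}$, so that $\nu(|g|>R_0)\le N^{-8}$. Write $\bar g=\bar x_0-m$. With probability at least $1-C/N$,
\[
\max_i|g^i|\le R_0,\qquad|\bar g|+\|\Sigma_N-I\|\le CR/\sqrt N\le1 .
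\]
Consider the Gaussian gradient estimator (cf.\ \cite{NS})
\[
G(x,r):=\frac1{Nr}\sum_iL(x+rz^i)z^i .
\]
We claim that, with probability at least $1-C/N$, for all $|x|\le Y$ and $0<r\le1$,
\begin{equation}\label{G}
|G-\nabla L_r(x)|\le\e_0(|x|+1),\qquad|G-\nabla L(x)|\le\e_0|x|+CR^2r .
\end{equation}
The second bound follows from Taylor's formula and the inequality
\begin{equation}\label{CS}
\Big|\frac1N\sum_ie_iz^i\Big|\le\|\Sigma_N\|^{1/2}\max_i|e_i|,\qquad e_i\in\R .
\end{equation}

For the first, let $\Pi$ be the projection onto the ball of radius $R_0$, and set
\[
f_{x,r}(g)=\int_0^1\nabla L(x+tr\Pi g)\cdot\Pi g\,dt,\qquad\widehat G(x,r)=\frac1N\sum_if_{x,r}(g^i)(g^i-\bar g).
\]
For $r>0$ we have $f_{x,r}(g)=(L(x+r\Pi g)-L(x))/r$. So $G(x,r)=\widehat G(x-r\bar g,r)$ on the event above. The function $f_{x,r}(g)$ is $\ell(|x|+R_0)$-Lipschitz in $g$ and $CR^2$-Lipschitz in $(x,r)$. Gaussian integration by parts gives
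\[
\big|\E[f_{x,r}(g)g]-\nabla L_r(x)\big|\le2\ell\,\E\big[(|x|+|g|)\mathbf 1_{\{|g|>R_0\}}\big]\le C(|x|+R)N^{-4}.
\]
Subtracting $\E f_{x,r}$ from $f_{x,r}$ does not change $\widehat G$. By Gaussian concentration, the centered function has sub-Gaussian norm at most $C(|x|+R)$. Hence, for fixed $(x,r)$, a fixed unit vector $v$ and $1\le T\le N$,
\[
\big|v\cdot\big(\widehat G(x,r)-\E[f_{x,r}(g)g]\big)\big|\le C(|x|+R)\sqrt{T/N}
\]
with probability at least $1-Ce^{-T}$. Take $T=Cd\log(NY)$ and a union bound over a $\frac12$-net of the unit sphere and an $N^{-3}$-net of $\{|x|\le Y+1\}\times[0,1]$. Leaving the second net costs at most $CR^3N^{-3}$, and the shift by $r\bar g$ costs at most $\ell|\bar g|$. Since $R\sqrt{T/N}\le CC_*^{-1/2}$, this proves \eqref{G}.

\smallskip
\noindent$\bullet$ Step B (linearization of the weights): Write $M(x,r)-x=-\beta r^2F(x,r)$. The values $\ell_i=L(x+rz^i)$ have oscillation at most $\Delta=C(|x|+rR)rR$, and $\beta\Delta\le1$. So the weights satisfy $Nw_i=1-\beta(\ell_i-\bar\ell)+O(\beta^2\Delta^2)$, where $\bar\ell$ is the average of the $\ell_i$. By \eqref{CS},
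\[
|F-G|\le C\beta\Delta^2/r\le C\beta R^2r(|x|^2+r^2R^2)\le\e_0(|x|+r).
\]
Thus $F$ satisfies \eqref{G} with $2\e_0$ in place of $\e_0$. In particular, $|F|\le C(|x|+R)$. The recursion \eqref{red} becomes
\[
\bar x_{n+1}=\bar x_n-t_nF(\bar x_n,q^n),\qquad t_n:=\gamma\beta q^{2n}\le\frac1{C_*R^4}.
\]

\noindent$\bullet$ Step C (reaching the central well): Let $|x|\le Y$. In cases (a) and (b) of (B2) we have $x\cdot F\ge\omega|x|^2/2$ and $|F|\le CR|x|$. Hence, in these cases,
\[
|\bar x_{n+1}|\le(1-\omega t_n/4)|\bar x_n| .
\]
If $|\bar x_n|\le\rho/2$, then $|\bar x_{n+1}|\le\rho/2+CRt_n\le\rho$. So the ball $\{|x|\le\rho\}$ is invariant. Let $n_1$ be the first $n$ with $q^n<1/2$. Then $\sum_{n<n_1}t_n\ge3\kappa\beta/8$. Since $|\bar x_0|\le Y$ and $\kappa\beta\ge C_*\log Y$, the center enters the ball by time $n_1$, without ever leaving $\{|x|\le Y\}$.

\smallskip
\noindent$\bullet$ Step D (final error): For $n\ge n_1$, case (c) and (B1) give $|\bar x_n-t_n\nabla L(\bar x_n)|\le(1-\omega t_n/2)|\bar x_n|$. By the second bound in \eqref{G}, applied to $F$,
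\[
|\bar x_{n+1}|\le(1-\omega t_n/4)|\bar x_n|+CR^2t_nq^n .
\]
Put $T_n=\sum_{k\ge n}t_k\ge\kappa\beta q^{2n}/2$. The hypotheses force $\kappa\ge2$, so $q\ge1/2$ and $T_{n_1}\ge\kappa\beta/32$. Iterating, we obtain
\[
|x_\infty|\le e^{-\omega\kappa\beta/128}+\frac{CR^2}{\sqrt{\kappa\beta}}\sum_{n\ge n_1}t_nT_n^{1/2}e^{-\omega T_{n+1}/4}.
\]
As $t_n=T_n-T_{n+1}\le1$, the sum is at most $\int_0^\infty(T+1)^{1/2}e^{-\omega(T-1)/4}dT$. The bound $L(x)-L_\sharp\le\ell|x|^2/2$ completes the proof.
\end{proof}

\begin{remark}
Let $y=O(x-x_\sharp)$ with $O$ orthogonal, and consider
\[
L(x)=\sum_{l=1}^d\big(y_l^2-10\cos(2\pi y_l)+10\big).
\]
The factor $1/d$ used in \cite{BHMYY} only rescales $\beta$. We have
\[
(x-x_\sharp)\cdot\nabla L_r(x)=\sum_l\big(2y_l^2+20\pi e^{-2\pi^2r^2}y_l\sin(2\pi y_l)\big).
\]
The function $t\sin(2\pi t)$ is nonnegative for $|t|\le\frac12$ and is at least $-2t^2$ everywhere. Also $40\pi e^{-\pi^2/2}<1$. So (B1) and (B2) hold in every dimension with $\ell=2+40\pi^2$, $\omega=1$ and $\rho=\frac12$.

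Suppose that $d\ge2$ and $|m-x_\sharp|\le d$. A gap $\e\le1$ is then attained with $\gamma=1$, $N\asymp d^2\log d$, $\beta\asymp d^{-2}$ and $\kappa\asymp d^4/\e$. By \eqref{tail}, $O(\kappa\log\kappa)$ iterations suffice. By contrast, if $|m-x_\sharp|\ge3\sqrt{\log N}$, then with probability at least $1-1/N$ the initial convex hull is at distance at least $\sqrt{\log N}$ from $x_\sharp$. Noise-free CBO with $\lambda_1=0$ and $\lambda_0h\le1$ never leaves this hull.
\end{remark}

\section{Conclusion}\label{sec:5}

The accuracy of Ad-CBO is governed by the product $(1+\lambda_1/\lambda_0)\beta$. We have replaced the essential infimum in \eqref{old} by a bound for typical runs, shown that its order is exact, and found that neither the swarm nor the inverse temperature has to grow with the accuracy.

Several questions remain. The constants of Section \ref{sec:3} are not explicit in $d$, and we do not treat several global minimizers. With noise, our estimate needs (A3) and large $\kappa$, and we do not know whether the loss $\kappa^{o(1)}$ is necessary. Time-dependent objectives, as in the portfolio problem of \cite{BHMYY}, are also outside the present analysis.

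\end{document}
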